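# Nearest neighbor prediction of time series with a fixed number of neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of nearest neighbor experts are known to be universally consistent for stationary and ergodic time series, under moment and no-tie conditions, when each expert uses a fixed fraction of the past. The initial weights of the experts then play no role. In published experiments, each expert uses a fixed number of neighbors instead. For the exponentially weighted mixture of all such experts, we give a necessary and sufficient condition on the initial weights for universal consistency over square integrable stationary and ergodic processes. In particular, with learning parameter $1/\sqrt n$ and product weights proportional to $e^{-\ell^a}$ in the number $\ell$ of neighbors, the strategy is universally consistent if and only if $a\le 1/2$. When the condition fails, even consistency in probability fails for some bounded process without ties or side information.

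## 1 Introduction

A natural way to forecast a time series is to find the moments at which its history resembled the present, and to average what happened next. The forecaster must decide how long a stretch of history to compare, and how many matches to keep. For regression with independent observations, the second decision has been understood since Stone [17]: the number of neighbors should tend to infinity and be $o(n)$. For general ergodic data, both decisions are usually left to an aggregation rule, which runs all the choices in parallel and favors those that have predicted well.

We work in the following setting. The process $\{(X_n,Y_n)\}_{-\infty}^{\infty}$ takes values in $\mathbb R^d\times\mathbb R$ and is jointly stationary and ergodic, with $\mathbb E Y_0^2<\infty$. A prediction strategy $g=\{g_n\}$ forecasts $Y_n$ from the past values $Y_1^{n-1}=(Y_1,\dots,Y_{n-1})$ and the side information $X_1^n$. We say that there is no side information if $X_n\equiv0$. The strategy is judged by
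$$L_n(g)=\frac1n\sum_{t=1}^n\big(g_t(X_1^t,Y_1^{t-1})-Y_t\big)^2 .$$
Algoet [3] showed that every strategy satisfies, almost surely,
$$\liminf_{n\to\infty}L_n(g)\ge L^*:=\mathbb E\big(Y_0-\mathbb E\{Y_0\mid X_{-\infty}^0,Y_{-\infty}^{-1}\}\big)^2 .\tag{1}$$

**Definition 1.1.** A strategy $g$ is *universally consistent* for a class of stationary and ergodic processes if $L_n(g)\to L^*$ almost surely under every member of the class.

Universal schemes for bounded processes go back to Algoet [2]. Györfi and Lugosi [9] obtained one by mixing histogram experts, and Györfi and Ottucsák [10] extended it to processes with a fourth moment. Morvai and Weiss [14] reached optimal moment conditions with a different scheme. Nearest neighbor experts were studied by Györfi, Udina and Walk [11] for portfolio selection, by Biau, Bleakley, Györfi and Ottucsák [4] for the squared loss, and by Biau and Patra [5] for quantiles. In the theorems of these three papers, expert number $\ell$ uses $\bar\ell=\lfloor p_\ell n\rfloor$ neighbors at time $n$, where $p_\ell\to0$. The initial distribution on the experts may be any distribution with positive weights.

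The experiments of [4], however, take $\bar\ell=\ell$. Those of [5] also index the experts by a number of neighbors that does not depend on time. Both use a finite grid of experts, as an implementation must. We ask whether the infinite array from which these grids are cut gives a universally consistent strategy.

The usual proof studies the limiting loss of one expert at a time, and there is reason to doubt that it can apply. Blanchard [6] showed that nearest neighbor classification with $o(n/(\log n)^{1+\epsilon})$ neighbors can fail on a noiseless, learnable process. His examples are not stationary, and concern a single rule in a fixed dimension. In the other direction, Dasgupta and So [8] proved consistency of the 1-nearest neighbor rule for noiseless labels when the conditional laws of the inputs are uniformly dominated by an upper doubling measure. Neither result decides what happens when all window lengths and all numbers of neighbors compete.

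We show that the answer depends on the initial distribution. Section 2.1 defines the strategy and characterizes the initial distributions for which it is universally consistent, for learning parameters $n^{\lambda-1}$ with $0<\lambda<1$. Section 2.2 states the underlying negative result. It implies that, for any given bound $a_n=o(n)$, a single bounded ergodic process defeats all experts with at most $a_n$ neighbors at once, whatever their window lengths. This happens at infinitely many horizons $n$, each time with probability at least $1/10$. Section 3 gives examples, and Section 4 contains the proofs.

## 2 Prediction strategies with a fixed number of neighbors

### 2.1 The aggregated strategy

For positive integers $k$ and $\ell$, the expert $h^{(k,\ell)}$ compares the windows
$$Z_s=(X_{s-k}^s,Y_{s-k}^{s-1}).$$
For $n>k+\ell+1$, let $J_n^{(k,\ell)}$ consist of the $\ell$ indices $k<s<n$ with the smallest Euclidean distances $\|Z_s-Z_n\|$. Ties go to the most recent index. Set
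$$h_n^{(k,\ell)}=T_{\min\{n^\delta,\ell\}}\Big(\frac1\ell\sum_{s\in J_n^{(k,\ell)}}Y_s\Big),$$
where $T_a$ is the projection onto $[-a,a]$. For $n\le k+\ell+1$, set $h_n^{(k,\ell)}=0$.

Let $\{q_{k,\ell}\}$ be a probability distribution with positive weights, and let $\eta_n>0$. Define
$$w_{k,\ell,n}=q_{k,\ell}\,e^{-\eta_n(n-1)L_{n-1}(h^{(k,\ell)})},\qquad W_n=\sum_{k,\ell}w_{k,\ell,n},\qquad p_{k,\ell,n}=\frac{w_{k,\ell,n}}{W_n},$$
and predict
$$g_n=\sum_{k,\ell=1}^\infty p_{k,\ell,n}\,h_n^{(k,\ell)} .$$
This is the strategy of [4, Section 2.3] with $\bar\ell=\ell$.

Call a process without side information *tie-free* if $\|Y_1^k-\mathbf s\|$ has a continuous distribution function for every $k$ and every $\mathbf s\in\mathbb R^k$. This is the regularity assumption made in [4].

**Theorem 2.1.** *Let $0<\lambda<1$, $\eta_n=n^{\lambda-1}$ and $0<\delta<(1-\lambda)/4$. The following statements are equivalent.*

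*(a) For every integer $K\ge1$ there is an integer $C\ge K$ such that, for all large $n$,*
$$\sum_{k=K}^{C}\ \sum_{\ell=n}^{Cn}q_{k,\ell}\ \ge\ e^{-Cn^{\lambda}} .$$

*(b) The strategy $g$ is universally consistent for the class of all jointly stationary and ergodic processes with $\mathbb EY_0^2<\infty$.*

*(c) $L_n(g)\to L^*$ in probability for every tie-free, stationary and ergodic process with values in $[0,1]$ and no side information.*

The parameters of [4], namely $\eta_n=1/\sqrt n$ and $\delta<1/8$, correspond to $\lambda=1/2$. Statement (b) needs no assumption on ties, so it covers discretized data.

**Remark 2.1.** The proof of (b) does not require any fixed expert to be good in the long run. At horizon $n$, we compare $g$ with the experts that use about $\theta n$ neighbors, for a small $\theta>0$. During most of the period $[1,n]$, these experts average a small but positive fraction of the past. Under (a), their small initial weight adds at most $C\theta^\lambda$ to the normalized loss. The mixture can therefore succeed by moving on to ever larger values of $\ell$.

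### 2.2 Simultaneous failure of the other experts

The necessity of (a) rests on a result that does not involve the weights. For integers $K\le C$ and $n$, let
$$E_{C,n}=\{(k,\ell):\ K\le k\le C,\ \ n/C^4\le\ell\le n\}.$$

**Theorem 2.2.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $K\ge1$ and $b>0$. For each integer $C\ge K$, let $\mathcal N_C$ be an infinite set of positive multiples of $C$. Then there is a tie-free, stationary and ergodic process with values in $[0,1]$ and no side information such that*
$$L^*<b,\qquad \mathbb E\,Y_0(1-Y_0)<b,$$
*and such that*
$$\mathbb P\big\{L_n(h^{(k,\ell)})>c\ \text{ for all }(k,\ell)\notin E_{C,n}\big\}>\frac1{10}$$
*along a sequence of pairs $(C,n)$ with $n\in\mathcal N_C$ and $n\to\infty$.*

**Corollary 2.1.** *Let $a_n=o(n)$ and $k_n\to\infty$. There is a tie-free, stationary and ergodic process with values in $[0,1]$, no side information and $L^*<c/2$ such that, for infinitely many $n$,*
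$$\mathbb P\big\{L_n(h^{(k,\ell)})>c\ \text{ whenever }\ell\le a_n\text{ or }k\ge k_n\big\}>\frac1{10}.$$

To obtain the corollary, take $K=1$ and $b=c/2$, and let $\mathcal N_C$ consist of the multiples $n$ of $C$ with $a_n<n/C^4$ and $k_n>C$. Thus a prescribed sublinear number of neighbors is insufficient even if the best expert is chosen in hindsight.

**Remark 2.2.** The process is obtained by a category argument, and $c$ is very small. These results concern universal guarantees. They do not contradict the good performance reported in [4] and [5] on particular data sets.

## 3 Examples and analyses

For the most common initial distributions, condition (a) takes a simple form.

**Corollary 3.1.** *Take the parameters of Theorem 2.1, and suppose that $q_{k,\ell}=u_kv_\ell$ with $v_\ell$ nonincreasing. Then (b) holds if and only if*
$$\ln(1/v_\ell)=O(\ell^\lambda).$$

Indeed, the sum in (a) lies between $u_Kv_n$ and $Cnv_n\sum_ku_k$. The weights $u_k$ of the window lengths are therefore immaterial. The geometric choice $q_{k,\ell}=2^{-k-\ell}$ fails for every $\lambda\in(0,1)$.

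The table lists some cases for $\eta_n=1/\sqrt n$.

| $q_{k,\ell}$ proportional to | Universally consistent |
|---|---|
| $k^{-2}\ell^{-2}$ | yes |
| $u_k\,e^{-\ell^a}$, with $0<a\le1/2$ | yes |
| $u_k\,e^{-\ell^a}$, with $a>1/2$ | no |
| $u_k\,e^{-\sqrt\ell\,\ln\ln(\ell+2)}$ | no |
| $u_k\big(2^{-\ell}+\ell^{-1}\mathbf 1_{\{\ell\text{ is a factorial}\}}\big)$ | no |
| $2^{-k-\ell}+\ell^{-2}\mathbf 1_{\{k=\lceil\ln(\ell+1)\rceil\}}$ | no |

The last two lines show that a heavy tail in $\ell$ is not enough. In the first, the well-weighted values of $\ell$ miss infinitely many intervals $[n,Cn]$. In the second, large values of $\ell$ are well weighted only together with long windows.

## 4 Proofs

### 4.1 Proof of Theorem 2.1

We use three lemmas, together with Theorem 2.2, which is proved in Section 4.2. The first lemma is a uniform ergodic theorem.

**Lemma 4.1** (Adams and Nobel [1]). *Fix $k$, and let $S$ range over all open and closed Euclidean balls. Then, almost surely,*
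$$\Delta_n:=\frac1n\,\sup_S\ \max_{0\le u\le v\le n}\ \max_{i\in\{0,1\}}\Big|\sum_{u<s\le v}\big(Y_s^i\mathbf 1_S(Z_s)-\mathbb E\,Y_0^i\mathbf 1_S(Z_0)\big)\Big|\to0 .$$
*Here $Y_s^i$ is the $i$-th power of $Y_s$.*

**Proof.** Proposition 1 of [1] states that ergodic averages converge uniformly, almost surely, over any countable class of Borel functions with an integrable envelope whose level sets $\{f\le a\}$ have VC dimension bounded in $a$. This applies to the functions $(z,y)\mapsto y^i\mathbf 1_S(z)$, where $S$ has rational center and radius. The indicator of any ball is a pointwise limit of indicators of such balls, so the supremum is the same over all balls. The sums over $0<s\le v$ are thus $o(v)$ uniformly in $S$. Taking differences gives the claim. ∎

Put $m(z)=\mathbb E\{Y_0\mid Z_0=z\}$ and $\varepsilon_k=\mathbb E(Y_0-m(Z_0))^2$. By martingale convergence, $\varepsilon_k$ decreases to $L^*$.

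**Lemma 4.2.** *Fix $k$ and $\epsilon>0$. For every sufficiently small $\theta>0$ and every $\theta'\in(0,\theta)$, almost surely,*
$$\limsup_{n\to\infty}\ \max_{\theta'n\le\ell\le\theta n}L_n(h^{(k,\ell)})\le\varepsilon_k+\epsilon .$$

**Proof.** Let $\mu$ be the law of $Z_0$. Write $S^\circ(z,r)$ and $\bar S(z,r)$ for open and closed balls, and $m_S$ for the $\mu$-average of $m$ over a set $S$ of positive measure. For $z$ in the support of $\mu$ and $0<r\le\infty$, let
$$\omega_r(z)=\sup_{0<r'<r}|m_{\bar S(z,r')}-m(z)| .$$
For any finite Borel measure on a Euclidean space, centered ball averages converge almost everywhere, and the centered maximal operator is bounded on $L^2$ [12, Chapter 2]. Hence $\omega_\infty\in L^2(\mu)$, and $\|\omega_r\|_2\to0$ as $r\to0$. By passing to limits, $\omega_r(z)$ also bounds $|m_S-m(z)|$ for every open or closed ball $S$ of positive measure with center $z$ and radius in $[0,r)$.

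Let $k+\ell+1<t\le n$. Let $S^\circ$ and $\bar S$ be the open and closed balls centered at $Z_t$ whose radius is the distance to the $\ell$-th neighbor. By the tie-breaking rule, there is a $u\in[k,t)$ such that
$$J_t^{(k,\ell)}=\{k<s\le u:Z_s\in S^\circ\}\cup\{u<s<t:Z_s\in\bar S\}.$$
Define
$$D=(u-k)\mu(S^\circ)+(t-1-u)\mu(\bar S),\qquad G=(u-k)\int_{S^\circ}m\,d\mu+(t-1-u)\int_{\bar S}m\,d\mu .$$
Then $|\ell-D|\le2n\Delta_n$, and the sum of $Y_s$ over $J_t^{(k,\ell)}$ is within $2n\Delta_n$ of $G$. Since $\ell\ge\theta'n$ and $|G|\le n\mathbb E|Y_0|$, the untruncated prediction equals $G/D+o(1)$, uniformly in $t$ and $\ell$. The ratio $G/D$ is a convex combination of the averages of $m$ over those of the two balls that have positive measure.

Suppose that $t\ge\sqrt\theta\,n$. For large $n$ we have $t>k+\ell+1$ and
$$\mu(S^\circ)\le \frac{D}{t-k-1}\le2\sqrt\theta.$$
The radius is then less than $r$ unless $\mu(S^\circ(Z_t,r))\le2\sqrt\theta$. Therefore $|G/D-m(Z_t)|\le F(Z_t)$, where
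$$F(z)=\omega_r(z)+\omega_\infty(z)\mathbf 1_{\{\mu(S^\circ(z,r))\le2\sqrt\theta\}} .$$
Truncation at level $a$ adds at most $(|m(Z_t)|-a)_+$ to the error. The level tends to infinity uniformly in this range of $t$ and $\ell$, so this term vanishes in quadratic average by the ergodic theorem.

For $t<\sqrt\theta\,n$, we use the bound $|h_t^{(k,\ell)}-m(Z_t)|\le\omega_\infty(Z_t)+|m(Z_t)|+o(1)$. The ergodic theorem and Minkowski's inequality now give
$$\limsup_n\max_\ell\sqrt{L_n(h^{(k,\ell)})}\le\sqrt{\varepsilon_k}+\|F\|_2+\theta^{1/4}\big\|\omega_\infty+|m|\big\|_2 .$$
The last two terms become arbitrarily small if we choose first $r$ and then $\theta$ small. ∎

The third lemma bounds the mixture from both sides. Both parts use the standard potential argument for exponential weights [7, 10].

**Lemma 4.3.** *(i) For every finite nonempty set $E$ of pairs, with total initial weight $q(E)$,*
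$$L_n(g)\le\max_{(k,\ell)\in E}L_n(h^{(k,\ell)})+\frac{\ln(1/q(E))}{n^\lambda}+\frac4n\sum_{t=1}^n t^{\lambda-1+4\delta}(1+Y_t^2).$$

*(ii) If all $Y_t$ lie in $[0,1]$, then*
$$\Big(\frac{\lambda\ln(1/W_{n+1})}{n^\lambda}\Big)^{1/\lambda}\le\sqrt{L_n(g)}+\frac1n\sum_{t=1}^nY_t(1-Y_t).$$

**Proof.** Let $x_t=\sum_{k,\ell}p_{k,\ell,t}(h_t^{(k,\ell)}-Y_t)^2$.

(i) Put
$$\Phi_t(\eta)=-\frac1\eta\ln\sum_{k,\ell}q_{k,\ell}\,e^{-\eta tL_t(h^{(k,\ell)})}.$$
By the power mean inequality, $\Phi_t$ is nonincreasing in $\eta$. The losses of the experts at time $t$ lie in an interval of length $t^{2\delta}+4t^\delta|Y_t|$. Convexity and Hoeffding's lemma give
$$(g_t-Y_t)^2\le x_t\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)+4\eta_tt^{4\delta}(1+Y_t^2).$$
Since $\eta_t$ decreases, the differences sum to at most $\Phi_n(\eta_n)$. Keeping only the terms of $E$ in $\Phi_n(\eta_n)$ proves (i).

(ii) Since $\eta_{t+1}\le\eta_t$, Jensen's inequality gives $W_{t+1}\ge W_te^{-\eta_tx_t}$. As $W_1=1$ and $0\le x_t\le1$,
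$$\ln\frac1{W_{n+1}}\le\sum_{t=1}^nt^{\lambda-1}x_t\le\int_0^{x_1+\dots+x_n}u^{\lambda-1}\,du=\frac{(x_1+\dots+x_n)^\lambda}\lambda .$$
Every prediction $h$ lies in $[0,1]$, so $h^2\le h$. Consequently
$$x_t\le g_t-2g_tY_t+Y_t^2=(g_t-Y_t)(1-2Y_t)+Y_t(1-Y_t)\le|g_t-Y_t|+Y_t(1-Y_t).$$
Average over $t$ and apply the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 2.1.** Clearly (b) implies (c).

*(a) implies (b).* Fix $K$ and $\epsilon>0$, and take $C$ from (a). Choose $\theta$ so small that $C\theta^\lambda\le\epsilon$ and that Lemma 4.2 applies to every $k\in[K,C]$. At horizon $n$, let $n'=\lfloor\theta n/C\rfloor$ and
$$E=\{(k,\ell):K\le k\le C,\ n'\le\ell\le Cn'\}.$$
For large $n$, these experts satisfy $\theta n/(2C)\le\ell\le\theta n$, and $\ln(1/q(E))\le\epsilon n^\lambda$. The last term in Lemma 4.3(i) tends to zero almost surely, because $\lambda-1+4\delta<0$ and $\mathbb EY_0^2<\infty$. Hence
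$$\limsup_nL_n(g)\le\varepsilon_K+2\epsilon\quad\text{almost surely}.$$
Let $\epsilon\to0$ and $K\to\infty$, and use (1).

*(c) implies (a).* Suppose that (a) fails for some $K$. For each $C\ge K$, the inequality in (a) with $C^4$ in place of $C$ fails at infinitely many integers $n'$. Let $\mathcal N_C$ consist of the corresponding numbers $n=C^4n'$. Then
$$q(E_{C,n})\le e^{-C^4(n')^\lambda}\le e^{-n^\lambda}\qquad\text{for } n\in\mathcal N_C.$$
Put $a=(\lambda c/3)^{1/\lambda}$ and $b=a^2/8$, and take the process given by Theorem 2.2. On the event in that theorem, for large $n$,
$$W_{n+1}\le q(E_{C,n})+e^{-cn\eta_{n+1}}\le e^{-n^\lambda}+e^{-cn^\lambda/2}\le e^{-cn^\lambda/3}.$$
With probability tending to one, $n^{-1}\sum_{t\le n}Y_t(1-Y_t)<b\le a/2$. When both events occur, Lemma 4.3(ii) gives
$$L_n(g)\ge a^2/4=2b>L^*+b .$$
Thus $\limsup_n\mathbb P\{L_n(g)>L^*+b\}\ge1/10$, and (c) fails. ∎

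### 4.2 Proof of Theorem 2.2

From now on there is no side information, and all values lie in $[0,1]$, so truncation has no effect. We combine two mechanisms.

- Against long windows, we add a faint quasi-periodic signal to a sequence of independent blocks. It confines most neighbors to a fixed small set of lags, none of which predicts well.
- Against short windows with few neighbors, we insert rare zeros, called decoys, into a periodic sequence. We then make them the nearest neighbors of many later windows. The device of approaching a misleading point geometrically fast is taken from Blanchard [6]; see also [8].

Baire's theorem then produces one ergodic process in which both mechanisms act at infinitely many scales.

We begin with the quasi-periodic signal. For $x\in\mathbb R^{32}$, let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z^{32}$ in the maximum norm. By a theorem of Schmidt [16], the set of $\alpha\in\mathbb R^{32}$ with
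$$c_0:=\inf_{j\ge1}j^{1/32}\langle j\alpha\rangle>0$$
has Hausdorff dimension $32$. The zero set of a nonzero real analytic function has dimension at most $31$. We may therefore fix such an $\alpha$ for which $1,\alpha_1,\dots,\alpha_{32}$ are rationally independent and the numbers
$$\psi(j)=\sum_{i=1}^{32}(1-\cos2\pi j\alpha_i),\qquad j\ge1,$$
are distinct. For $\phi\in[0,1)^{32}$, let
$$U_t=\sum_{i=1}^{32}\cos2\pi(t\alpha_i+\phi_i).$$

**Lemma 4.4.** *Uniformly in $t$, $j$, $k$ and $\phi$,*
$$\sum_{s=t-k}^{t-1}(U_s-U_{s-j})^2=k\psi(j)+O(1).\tag{2}$$
*Moreover, there is an integer $M\ge2$ such that the following holds whenever $8$ divides $n$, $1\le\ell\le n/24$ and $\tau=3200(\ell/n)^{1/16}$.*

*(i) At least $3\ell$ integers $j\in[1,n/8]$ satisfy $\psi(j)\le\tau$.*

*(ii) At most $(M-1)\ell$ integers $j\in[1,n]$ satisfy $\psi(j)\le2\tau$.*

**Proof.** Expand the square in (2) as a trigonometric polynomial in $s$. Its constant term is $\psi(j)$. The other terms have bounded coefficients and the noninteger frequencies $2\alpha_i$ and $\alpha_i\pm\alpha_{i'}$, with $i\ne i'$. Their partial sums are bounded, which proves (2).

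Next, note that $8\langle j\alpha\rangle^2\le\psi(j)\le640\langle j\alpha\rangle^2$. Cut the torus into $r^{32}$ equal cubes, where $r=\lfloor(n/(24\ell))^{1/32}\rfloor$. Some cube contains more than $3\ell$ of the points $j\alpha$, $0\le j\le n/8$. Subtracting the smallest of their indices from the others gives $3\ell$ integers with
$$\langle j\alpha\rangle\le1/r\le2(24\ell/n)^{1/32}.$$
This proves (i).

If $\psi(j)\le2\tau$, then $\langle j\alpha\rangle\le30(\ell/n)^{1/32}$. The points $j\alpha$, $1\le j\le n$, are $c_0n^{-1/32}$-separated in the torus. So at most $(1+60/c_0)^{32}\ell$ of them satisfy this bound, which proves (ii). ∎

Set
$$\rho=\frac1{100M},\qquad c=\frac{\rho^3}3 .$$
Let $\mathcal M$ be the set of stationary laws on $[0,1]^{\mathbb Z}$ such that
$$\mathbb E\{Y_0\mid Y_{-K}^{-1}\}\le\tfrac12\quad\text{almost surely},\qquad \mathbb E\,Y_0Y_j\le10\rho^2\quad\text{for all }j\ge1.\tag{3}$$
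The first condition says that $\mathbb E(Y_0-\frac12)f(Y_{-K}^{-1})\le0$ for all continuous $f\ge0$. Hence $\mathcal M$ is compact and metrizable in the weak topology. Let $\mathcal U\subset\mathcal M$ be defined by
$$\mathbb EY_0<2\rho,\qquad\mathbb E(Y_0-\tfrac23)_+^2>\frac\rho{10},\qquad\mathbb EY_0(1-Y_0)<b,\qquad L^*<b.\tag{4}$$
The quantity $L^*$ is the infimum of $\mathbb E(Y_0-f(Y_{-k}^{-1}))^2$ over all $k$ and all continuous $f$. It is thus upper semicontinuous, and $\mathcal U$ is open in $\mathcal M$. Since $y^2\ge9(y-\frac23)_+^2$ on $[0,1]$, every law in $\mathcal U$ has $\mathbb EY_0^2>0.9\rho$.

To see that $\mathcal U$ is not empty, take independent Bernoulli($\rho$) variables $\xi_t$ and a small $a>0$, and put
$$Y_t=(1-a)\xi_t+a\,\xi_{t+K+1}.$$
Then $Y_0$ is independent of $Y_{-K}^{-1}$, and $\mathbb EY_0Y_j\le\rho^2+a$. Also $Y_{-K-1}$ determines $\xi_0$, so $L^*\le a^2$. Conditions (3) and (4) hold for small $a$.

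Let $O_{C,n}$ be the set of strings in $[0,1]^n$ on which $L_n(h^{(k,\ell)})>c$ for all $(k,\ell)\notin E_{C,n}$ and *for every way of breaking ties*. This set is open. Indeed, all but finitely many experts predict zero up to time $n$. For the others, a choice of neighbors that is inadmissible at a string remains inadmissible nearby, and the loss is continuous for each fixed choice.

**Lemma 4.5.** *Let $\mathcal V$ be a nonempty open subset of $\mathcal U$. Then $\mathcal V$ contains an ergodic tie-free law. Moreover, there is a $C\ge K$ such that, for every sufficiently large multiple $n$ of $C$, some $\nu\in\mathcal V$ satisfies $\nu\{Y_1^n\in O_{C,n}\}>1/10$.*

**Proof.** Fix $\mu\in\mathcal V$. Choose an integer $r$ and $\sigma\in(0,1/2)$ such that a law in $\mathcal M$ belongs to $\mathcal V$ whenever it has the following property: $r$ consecutive coordinates can be coupled with those of $\mu$ so that they differ by at most $\sigma$ each, outside an event of probability at most $2\sigma$.

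The remaining parameters are chosen in the order $B,\epsilon,Q,C,n,\gamma$. The integer $C$ will be a sufficiently large multiple of $24Q/\rho^2$.

*Step 1. Independent blocks.* Fix an integer $B>\max\{K,r/\sigma\}$. A *block* is a random vector distributed as $(1-\sigma)Y_1^B$ under $\mu$. Let $\{V_t\}$ be a concatenation of independent blocks, shifted by an offset uniform on $\{0,\dots,B-1\}$. Let $\phi$ be uniform on the torus, and let the variables $\zeta_t$ be uniform on $(0,1)$. All these objects are independent. Define
$$R_t=V_t+\epsilon(32+U_t+\zeta_t),\qquad 0<\epsilon\le\sigma\rho^2/66 .$$

The process $R$ is stationary, with values in $(0,1)$. Its finite-dimensional laws have densities, so it is tie-free. Given the offset, it is a factor, under the $B$-th power of the shift, of the product of a Bernoulli shift and an ergodic rotation. Hence $R$ is ergodic.

To check (3), condition on the offset, on $\phi$ and on the $\zeta_t$. The conditional mean of $R_0$ given $R_{-K}^{-1}$ is then at most $(1-\sigma)/2+\sigma\rho^2\le1/2$. For $j\ge1$, the conditional mean of $R_0R_j$ is at most
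$$10(1-\sigma)\rho^2+3\sigma\rho^2\le10\rho^2.\tag{5}$$
Here we used (3) for two entries of one block, and $\mathbb E_\mu Y_0<2\rho$ for entries of different blocks. Finally, $r$ consecutive times lie in one block except with probability at most $r/B<\sigma$. So the law of $R$ belongs to $\mathcal V$, which proves the first assertion.

For $j\ge1$, put
$$e(j)=\mathbb E(R_0-R_j)^2=\mathbb E(V_0-V_j)^2+\epsilon^2\big(\psi(j)+\tfrac16\big).$$
For $j\ge B$ this equals $e_\infty+\epsilon^2\psi(j)$, with $e_\infty$ independent of $j$. Since the $\psi(j)$ are distinct, we can fix $\epsilon$ so that $e(1),\dots,e(B-1)$ are distinct.

*Step 2. The experts that fail on $R$.* We claim that, for large $C$ and then large $n$, the following has probability at least $0.9$. Every expert with
$$(k,\ell)\notin E_{C,n},\qquad \ell>n/\max\{k,C\}^4\tag{6}$$
has total squared error greater than $\rho n/50$ on $R_1^{n/2}$.

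Distance ties have probability zero here. Let $I$ be the set of integers in $(n/4,n/2]$. With probability tending to one,
$$\sum_{t\le n/24}R_t^2\ge\frac{0.9\rho n}{24},\qquad\sum_{t\in I}(R_t-\tfrac23)_+^2\ge\frac{\rho n}{40},\qquad\max_{j\ge1}\sum_{t\in I,\,t>j}R_tR_{t-j}\le5\rho^2n.\tag{7}$$
The first two bounds follow from (4) and the ergodic theorem. For the third, condition on the offset and on $\phi$. Each sum has mean at most $2.5\rho^2n$ by (5). Changing one block, together with its noise variables, changes the sum by at most $2B$. The bounded differences inequality [13] and a union bound over $j\le n$ give the result.

The pairs in (6) fall into three cases. We write $h_t$ for $h_t^{(k,\ell)}$.

**Case 1: $\max\{k,\ell\}>n/24$.** The expert predicts zero up to time $n/24$, and the first bound in (7) applies.

**Case 2: $k<K$ and $\ell>n/C^4$.** The neighbors are exactly the past indices whose windows lie in some closed ball. By (3), every fixed ball $S$ satisfies $\mathbb E(R_0-\frac12)\mathbf 1_S(R_{-k}^{-1})\le0$. Apply Lemma 4.1 to $R$ for each of the finitely many $k<K$. With probability tending to one,
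$$h_t\le\tfrac12+2C^4\Delta_n\le\tfrac23$$
for all these experts and all $t\le n$. The second bound in (7) applies.

**Case 3: $k>C$, $\ell>n/k^4$ and $\max\{k,\ell\}\le n/24$.** For $t\in I$ and a lag $1\le j<t-k$, let
$$D_k(t,j)=\sum_{s=t-k}^{t-1}(R_s-R_{s-j})^2 .$$
Call the lag $j$ *atypical* at time $t$ if $|D_k(t,j)-ke(j)|>k^{2/3}$, and *typical* otherwise. Let $A_k(t)$ be the number of atypical lags.

Condition again on the offset and on $\phi$. The variables $V_s+\epsilon\zeta_s$ have constant mean, so their increments contribute no cross term with $U_s-U_{s-j}$. Their mean squared increments at lag $j$ are $B$-periodic in $s$. Together with (2), this shows that $D_k(t,j)$ has conditional mean $ke(j)+O(B)$. It depends on at most $2(k/B+2)$ blocks with their noise variables, and each of them can change it by at most $2B$.

By the bounded differences inequality, for large $k$ a lag is atypical with probability at most $2e^{-c'k^{1/3}}$, where $c'>0$ depends only on $B$. Markov's inequality then gives
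$$\sum_{t\in I}A_k(t)\le\frac{n^2}{k^9}\qquad\text{for all }C<k\le n/24,\tag{8}$$
except with probability at most $\sum_{k>C}2k^9e^{-c'k^{1/3}}$. This is less than $0.05$ for large $C$. Assume (7) and (8) from now on.

Take $\tau$ as in Lemma 4.4. Let $\Lambda$ consist of the lags $j\in[B,n]$ with $\psi(j)\le2\tau$, together with the $\min\{\ell,B-1\}$ lags $j<B$ that have the smallest $e(j)$. Then $|\Lambda|\le M\ell$. We show that

$$\text{at each }t\in I,\text{ at most }A_k(t)\text{ neighbors have their lag outside }\Lambda.\tag{9}$$

We may assume that $A_k(t)<\ell$. It then suffices to show that every typical lag of a neighbor lies in $\Lambda$.

At least $2\ell$ lags in $[B,n/8]$ have $\psi(j)\le\tau$. If $\ell\ge B$, this follows from Lemma 4.4(i) by discarding the lags below $B$. If $\ell<B$, nothing need be discarded, since $\tau<\min_{j<B}\psi(j)$ for large $n$. All these lags are available at time $t$, and at least $\ell$ of them are typical. So every neighbor has squared distance at most $k(e_\infty+\epsilon^2\tau)+k^{2/3}$. A neighbor with a typical lag $j\ge B$ must therefore satisfy
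$$\psi(j)\le\tau+2\epsilon^{-2}k^{-1/3}\le2\tau .$$
The last inequality holds for large $C$, because $\tau>k^{-1/4}$. Such a lag lies in $\Lambda$.

It remains to consider the lags below $B$. If $\ell\ge B$, they all lie in $\Lambda$. If $\ell<B$, then $n<Bk^4$, and the right side of (8) is less than $B^2/k<1$. In that case no lag is atypical. For large $C$, the distances at the lags below $B$ are then ordered as the distinct numbers $e(j)$, and only the first $\ell$ of them can give neighbors. This proves (9).

It follows that
$$h_t\le\frac1\ell\sum_{j\in\Lambda,\ j<t}R_{t-j}+\frac{A_k(t)}\ell .$$
By (7), (8) and $\ell>n/k^4$,
$$\sum_{t\in I}R_th_t\le5M\rho^2n+\frac n{k^5}\le\frac{\rho n}{20}+\frac nC .$$
The second bound in (7) gives $\sum_{t\in I}R_t^2\ge9\rho n/40$. Hence, for large $C$,
$$\sum_{t\in I}(R_t-h_t)^2\ge\frac{9\rho n}{40}-\frac{\rho n}{10}-\frac{2n}C>\frac{\rho n}{50}.$$
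The claim is proved.

*Step 3. A periodic piece with decoys.* Let $R^0$ denote $R$ conditioned on a block starting at time $1$. Let $y_1,\dots,y_Q$ be the first $Q$ values of an independent copy of $R^0$. Here $Q\ge2B$ is a multiple of $B$, so large that
$$\frac1Q\sum_{i=1}^Qy_i^2>0.9\rho\tag{10}$$
with probability at least $0.9$. Extend the sequence $y_i$ with period $Q$, and put $N=\rho^2n$.

We mark some positions in $\{1,\dots,N\}$ as *decoys*. For $\kappa=C,C+1,\dots,\lfloor n^{1/4}\rfloor$ in turn, place $Q\lfloor n/\kappa^4\rfloor$ decoys *of rank $\kappa$*. Each is placed $\kappa Q+1$ positions after the previous decoy, the very first being counted from position $0$. The spacing is $1$ modulo $Q$, so every residue class modulo $Q$ contains $\lfloor n/\kappa^4\rfloor$ decoys of rank $\kappa$. For large $C$, the position of the last decoy is at most
$$2Q^2n\sum_{\kappa\ge C}\kappa^{-3}\le\min\{N/4,\ \sigma n/r\}.\tag{11}$$

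Let $0<\gamma\le\epsilon$. The *periodic piece* has length $N$, and its value at position $i$ is
$$\begin{cases}0&\text{if }i\text{ is a decoy},\\ y_i+\gamma3^{-N}&\text{if }i+1\text{ is a decoy},\\ y_i+\gamma3^{-i}&\text{if }i>N/4,\\ y_i&\text{otherwise.}\end{cases}$$
We call the term added to $y_i$ the *excess* at position $i$. A *frame* consists of $R^0_1,\dots,R^0_{n-N}$ followed by the periodic piece. Let $\nu$ be the law of a concatenation of independent frames, shifted by an offset uniform on $\{0,\dots,n-1\}$.

We check that $\nu\in\mathcal V$. The sequence is again made of blocks of length $B$, and any two adjacent blocks are independent because $Q\ge2B$. The entries are increased by at most $66\epsilon\le\sigma\rho^2$ or replaced by zero, in a way that is independent of the blocks. So the argument of Step 1 gives the first condition in (3), and the second for $j<B$.

For $j\ge B$, times $0$ and $j$ lie in independent blocks unless time $0$ is in a periodic piece. That event has probability $\rho^2$. Hence
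$$\mathbb E_\nu Y_0Y_j\le4\rho^2+\rho^2+3\sigma\rho^2\le10\rho^2 ,$$
and $\nu\in\mathcal M$. By (11), $r$ consecutive times contain a decoy with probability at most $\sigma$. They straddle two blocks with probability less than $\sigma$. Thus $\nu\in\mathcal V$.

*Step 4. The experts that fail on the periodic piece.* The numbers
$$0,\ y_1,\dots,y_Q,\ R^0_1,\dots,R^0_{n-N}$$
are almost surely distinct. Choose $\gamma$ so small that, with probability at least $0.9$,
$$\text{any two of them differ by more than }(\sqrt n+1)\gamma.\tag{12}$$

Condition on the event, of probability $1/4$, that time $1$ falls in the first $n/4$ positions of a frame. Then $Y_1^{n/2}$ has the law of $R_1^{n/2}$. Also, the whole periodic piece of this frame is observed by time $n$, and it is preceded only by values of $R^0$. With conditional probability at least $0.7$, the conclusion of Step 2 holds together with (10) and (12). We work on this event.

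Let $\kappa=\max\{k,C\}$, and suppose that $\ell\le n/\kappa^4$. Then $k\le\kappa\le n^{1/4}\le N/4$ for large $n$. Consider the prediction at a position $i\in(N/2,N]$ of the periodic piece. The current window consists of the positions $i-k,\dots,i-1$, which all lie in $(N/4,N)$.

Call an earlier position $i'$ a *match* if $i'\equiv i\pmod Q$ and its window lies in the periodic piece and contains no decoy. A match is at distance at most $\gamma\sqrt n$ from the current window. By (12), every other past window is strictly farther.

We now compare the matches coordinate by coordinate. At a position $s$ of the current window, the excess is $z_s=\gamma3^{-s}$. The excess at the corresponding position $s'<s$ of a match is one of the following:

- $\gamma3^{-N}$, which differs from $z_s$ by less than $z_s$;
- $0$, which differs from $z_s$ by exactly $z_s$;
- $\gamma3^{-s'}$, which differs from $z_s$ by at least $2z_s$.

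The window of a match contains no decoy. So the first possibility can occur only in the last coordinate, and it occurs exactly when $i'$ is a decoy. In that case all the other excesses are zero. Hence a match that is a decoy has squared distance less than $\sum_sz_s^2$, while every other match has squared distance at least $\sum_sz_s^2$.

Every decoy of rank $\kappa$ in the residue class of $i$ is a match, since it is preceded by $\kappa Q\ge k$ positions of the piece that are not decoys. There are $\lfloor n/\kappa^4\rfloor\ge\ell$ such decoys. So all $\ell$ neighbors are decoys, however ties are broken, and the expert predicts zero. By (10), its total squared error is at least
$$\sum_{N/2<i\le N}y_i^2>0.45\rho^3n>cn .$$

Since also $\rho/50>c$, this and Step 2 cover every pair outside $E_{C,n}$. Therefore $\nu\{Y_1^n\in O_{C,n}\}\ge0.7/4>1/10$. ∎

**Proof of Theorem 2.2.** The set $\mathcal U$ is a nonempty open subset of a compact metrizable space, so it is a Baire space.

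The ergodic laws form a $G_\delta$ subset of the stationary laws [15]. So do the tie-free laws. To see this, fix positive integers $k$ and $i$. Consider the laws under which $Y_1^k$ gives mass at least $1/i$ to some sphere whose center has norm at most $i$ and whose radius lies in $[0,i]$. By compactness of this family of spheres and the portmanteau theorem, these laws form a closed set. A law is tie-free exactly when it lies in none of these countably many sets. By Lemma 4.5, the ergodic tie-free laws thus form a dense $G_\delta$ subset of $\mathcal U$.

For $i\ge1$, let
$$\mathcal G_i=\bigcup_{C\ge K}\ \bigcup_{n\in\mathcal N_C,\ n\ge i}\big\{\nu\in\mathcal U:\ \nu\{Y_1^n\in O_{C,n}\}>1/10\big\}.$$
This set is open because each $O_{C,n}$ is open. It is dense in $\mathcal U$ by Lemma 4.5. Baire's theorem gives an ergodic tie-free law in $\bigcap_i\mathcal G_i$. By (4) and the definition of $O_{C,n}$, this law has all the required properties. ∎

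## References

[1] T. M. Adams and A. B. Nobel. Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Annals of Probability*, 38:1345–1367, 2010.

[2] P. Algoet. Universal schemes for prediction, gambling and portfolio selection. *Annals of Probability*, 20:901–941, 1992.

[3] P. Algoet. The strong law of large numbers for sequential decisions under uncertainty. *IEEE Transactions on Information Theory*, 40:609–633, 1994.

[4] G. Biau, K. Bleakley, L. Györfi and G. Ottucsák. Nonparametric sequential prediction of time series. arXiv:0801.0327, 2008.

[5] G. Biau and B. Patra. Sequential quantile prediction of time series. arXiv:0908.2503, 2009.

[6] M. Blanchard. Universal online learning: an optimistically universal learning rule. *Conference on Learning Theory*, 2022. arXiv:2201.05947.

[7] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

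[8] S. Dasgupta and G. So. Online consistency of the nearest neighbor rule. *Advances in Neural Information Processing Systems*, 2024. arXiv:2410.23644.

[9] L. Györfi and G. Lugosi. Strategies for sequential prediction of stationary time series. In *Modeling Uncertainty*, Kluwer, 2002.

[10] L. Györfi and G. Ottucsák. Sequential prediction of unbounded stationary time series. *IEEE Transactions on Information Theory*, 53:1866–1872, 2007.

[11] L. Györfi, F. Udina and H. Walk. Nonparametric nearest neighbor based empirical portfolio selection strategies. *Statistics & Decisions*, 26:145–157, 2008.

[12] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[13] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[14] G. Morvai and B. Weiss. Nonparametric sequential prediction for stationary processes. *Annals of Probability*, 39:1137–1160, 2011.

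[15] K. R. Parthasarathy. On the category of ergodic measures. *Illinois Journal of Mathematics*, 5:648–656, 1961.

[16] W. M. Schmidt. Badly approximable systems of linear forms. *Journal of Number Theory*, 1:139–154, 1969.

[17] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5:595–620, 1977.
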